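\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{mathrsfs}

\title[Finite-Time Tracking for a Continuum of Pursuers]{Finite-Time Tracking for a Continuum of Pursuers in Formation, and Extinction for Sublinear Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbt}{\mathbb T}
\newcommand{\bbz}{\mathbb Z}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\vsig}{\overrightarrow{\mathrm{sig}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
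\newcommand{\cQ}{\mathcal Q}
\newcommand{\ua}{\underline{\alpha}}

\calclayout

\begin{document}

\begin{abstract}
We study the nonsmooth pursuer--evader model of Shim and Ahn, with constant kernels and identical gains, when the pursuers also keep a nearest-neighbor formation. For a continuum of agents labeled by the torus $\bbt^m$, the tracking error solves a wave equation with flocking, damping and restoring forces of exponents $\alpha_1,\alpha_2,\alpha_3\in(0,1)$. Assuming $\alpha_3<\min\{\alpha_1,\alpha_2\}$, we prove that every solution vanishes after a finite time in three cases: for $m=1$ and data in $W^{1,\infty}\times L^\infty$, a condition which is also necessary; for $m=2$, $\alpha_3>1/2$ and data in $H^2\times H^1$; and for $m=3$, $\alpha_3>7/10$, $\min\{\alpha_1,\alpha_2\}>4/5$ and data in $H^{11/5}\times H^{6/5}$. The flocking force may be absent, so in these cases a continuous pointwise feedback brings the wave equation to rest in finite time. For periodic lattices with $m\le2$ and $1/2<\alpha_3<\min\{\alpha_1,\alpha_2\}$, the tracking time is bounded in terms of the discrete $H^2\times H^1$ norm of the data, independently of the number of agents.
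\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

A large group that follows moving targets often has to keep its shape as well. Vehicles in a platoon regulate the gaps to their neighbors, and drones in an escort hold a planar or spatial pattern. The forces that keep the shape also carry errors through the group, so an agent that has reached its target can be pulled away again. In large formations these errors travel as waves, and wave equations are standard continuum models for them \cite{B-M-H,H-B-M}.

For one agent, feedback by fractional powers of the position and velocity errors can remove both errors in finite time \cite{B-B1,Hai}. Shim and Ahn \cite{S-A} built a pursuer--evader model on this feedback. Let $\hat x_i=x_i-x_i^*$ and $\hat v_i=v_i-v_i^*$ be the position and velocity in $\bbr^d$ of the $i$-th pursuer relative to its evader. For constant kernels and identical gains, their error system is
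\begin{equation}\label{SA}
\dot{\hat x}_i=\hat v_i,\qquad
\dot{\hat v}_i=\frac{\kappa}{N}\sum_{j=1}^N\vsig_{\alpha_1}(\hat v_j-\hat v_i)-\gamma\,\vsig_{\alpha_2}(\hat v_i)-\psi\,\vsig_{\alpha_3}(\hat x_i).
\end{equation}
Here $\vsig_\alpha$ applies $\sig_\alpha(r):=\mathrm{sgn}(r)|r|^\alpha$ to each component. The constant $\kappa\ge0$ is the flocking strength, and $\gamma,\psi>0$ are the amounts by which the pursuers' gains exceed those of the evaders. Shim and Ahn proved finite-time tracking for fixed $N$ when \eqref{SA} is homogeneous, and they proposed continuum and mean-field settings for further study. Their tracking time comes from compactness in $\bbr^{2dN}$, which gives no information for large $N$.

This leads to the question addressed here:

\begin{quote}
``Does fractional-power feedback still achieve exact tracking in finite time when errors travel as waves through an arbitrarily large formation, or through a continuum of agents?''
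\end{quote}

To formulate it, label $N=n^m$ pairs by the points of $\Omega_n:=(n^{-1}\bbz/\bbz)^m$, $n\ge2$. We give each pursuer the additional force $\Delta_n\hat x$, where
\[
\Delta_nf(\xi):=n^2\sum_{j=1}^m\big(f(\xi+e_j/n)-2f(\xi)+f(\xi-e_j/n)\big).
\]
This force compares the gaps between neighboring pursuers with the gaps between their evaders. The value $n=\infty$ stands for the continuum, with $\Omega_\infty:=\bbt^m=(\bbr/\bbz)^m$ and $\Delta_\infty:=\Delta$. All integrals over $\Omega_n$ refer to the uniform probability measure. The error system becomes
\begin{equation}\label{Main}
\begin{cases}
\displaystyle \partial_t\hat x=\hat v,\qquad t>0,\quad \xi\in\Omega_n,\\[0.15cm]
\displaystyle \partial_t\hat v=\underbrace{\Delta_n\hat x}_{\text{formation force}}
+\underbrace{\kappa\int_{\Omega_n}\vsig_{\alpha_1}\big(\hat v(t,\zeta)-\hat v(t,\xi)\big)\,d\zeta}_{\text{relative flocking force}}\\[0.75cm]
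\displaystyle\qquad\quad\underbrace{-\gamma\,\vsig_{\alpha_2}(\hat v)}_{\text{net velocity tracking}}\quad
\underbrace{-\psi\,\vsig_{\alpha_3}(\hat x)}_{\text{net position attraction}},\\[0.65cm]
\displaystyle(\hat x,\hat v)\big|_{t=0}=Z^0\in H^1\times L^2.
\end{cases}
\end{equation}
A positive coefficient in front of $\Delta_n$ can be removed by rescaling time. For $n=\infty$ and $\kappa=0$, each component of $\hat x$ solves
\begin{equation}\label{Wave}
\partial_t^2u-\Delta u+\gamma|\partial_tu|^{\alpha_2-1}\partial_tu+\psi|u|^{\alpha_3-1}u=0.
\end{equation}
To our knowledge, finite-time extinction of general smooth solutions of \eqref{Wave} was not known in any dimension. Section \ref{sec:2.4} describes the closest results.

As in \cite{S-A}, uniqueness is not assumed, and success is required of all solutions.

\begin{definition}\label{D1.1}\emph{(Finite-time tracking)}
Let $\mathscr S(Z^0)$ be the set of solutions of \eqref{Main} in the sense of Section \ref{sec:2.1}. Finite-time tracking \emph{succeeds} for $Z^0$ if there is $T<\infty$ such that every member of $\mathscr S(Z^0)$ vanishes for $t\ge T$. Otherwise it \emph{fails}.
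\end{definition}

Put $\ua:=\min\{\alpha_1,\alpha_2\}$, with the convention $\alpha_1:=\alpha_2$ if $\kappa=0$. Our main result, Theorem \ref{T3.2}, states that finite-time tracking succeeds in the following cases, provided that all exponents lie in $(0,1)$ and $\alpha_3<\ua$.
\[
\begin{array}{l|l|l}
\text{formation}&\text{further conditions}&\text{initial data}\\ \hline
m=1,\ n=\infty&\text{none}&W^{1,\infty}\times L^\infty\\
m\le2,\ 2\le n\le\infty&\alpha_3>1/2&H^2\times H^1\\
m=3,\ n=\infty&\alpha_3>7/10,\ \ua>4/5&H^{11/5}\times H^{6/5}
\end{array}
\]
The data may be large. The tracking time is bounded in terms of their norm, and in the second line the bound does not depend on $n$. Theorem \ref{T3.1} shows that the data space in the first line is exactly the set of successful data, and that $\alpha_3<\alpha_2$ is always necessary.

The obstacle is concentration. Sublinear damping is strong where the velocity error is small, but a wave of small energy can have a large amplitude on a small set. Equation \eqref{Wave} has no smoothing effect to rule this out, and its monotonicity controls only one derivative of the velocity. This just fails to bound the amplitude for $m=2$, and falls short by half a derivative for $m=3$. The proof proceeds as follows.

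\begin{itemize}
\item (Step A): We bound the time in which the energy halves. The bound involves a level $\ell$ and the time that $\|\hat v\|_\infty$ spends above $\ell$. So the amplitude only has to be small at most times.

\item (Step B): For $m=1$, we show that each Riemann invariant follows a scalar damping law, up to a uniform error bounded by a power of the energy. This determines the successful data.

\item (Step C): For $\alpha_3>1/2$, we propagate $H^2\times H^1$ regularity, although the position force is not Lipschitz. For $m=3$, we propagate a further fifth of a derivative, because the damping remains dissipative in $H^{6/5}$ when $\ua\ge4/5$.

\item (Step D): We use dispersion on time intervals whose length depends on the frequency. It shows that a concentrated wave spreads out quickly, which gives the amplitude bound needed in Step A.
\end{itemize}

Section \ref{sec:2} collects the analytic tools and reviews earlier work. Section \ref{sec:3} states the framework and proves the theorems. Section \ref{sec:4} lists the cases that remain open.

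\section{Preliminaries}\label{sec:2}

This section fixes the solution concept, provides estimates for free waves and for signed powers, and recalls previous results. Throughout the paper, $m\le3$, $\kappa\ge0$, $\gamma,\psi>0$ and $\alpha_1,\alpha_2,\alpha_3\in(0,1)$. Unless stated otherwise, constants do not depend on $n$.

\subsection{Notation and solution concept}\label{sec:2.1}
The $d$ components of \eqref{Main} do not interact. We therefore consider one component, denoted by $(u,v)$, and write
\begin{equation}\label{B1}
\partial_tu=v,\qquad \partial_tv=\Delta_nu+F,\qquad F:=-\cA(v)-\psi\,\sig_{\alpha_3}(u),
\end{equation}
where
\[
\cA(v)(\xi):=\gamma\,\sig_{\alpha_2}(v(\xi))+\kappa\int_{\Omega_n}\sig_{\alpha_1}(v(\xi)-v(\zeta))\,d\zeta .
\]
The norm of $L^p(\Omega_n)$ is $\|\cdot\|_p$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. The operator $\cA$ commutes with translations. It is monotone on $L^2$, being the gradient of a convex functional. Since $|\sig_\alpha(a)-\sig_\alpha(b)|\le2|a-b|^\alpha$ for $0<\alpha\le1$, Jensen's inequality gives
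\begin{equation}\label{B2}
\|\cA(v)-\cA(\tilde v)\|\le C\big(\|v-\tilde v\|^{\alpha_1}+\|v-\tilde v\|^{\alpha_2}\big).
\end{equation}

We expand $f=\sum_kf_ke^{2\pi ik\cdot\xi}$ over $k\in\bbz^m\cap(-n/2,n/2]^m$ and set $\|f\|_{H^s}^2:=\sum_k(1+|k|)^{2s}|f_k|^2$. The operator $\Lambda:=(-\Delta_n)^{1/2}$ has the symbol
\[
\omega(k)=2n\Big(\sum_{j=1}^m\sin^2\frac{\pi k_j}{n}\Big)^{1/2}\quad(n<\infty),\qquad \omega(k)=2\pi|k|\quad(n=\infty),
\]
so $4|k|\le\omega(k)\le2\pi|k|$. Let $P_1$ be the Fourier projection onto $|k|\le1$. For $\lambda=2,4,8,\ldots$, let $P_\lambda$ be the projection onto $\lambda/2<|k|\le\lambda$. The Cauchy--Schwarz and Hausdorff--Young inequalities give
\begin{equation}\label{B3}
\|P_\lambda f\|_\infty\le C\lambda^{m/2}\|f\|,\qquad \|f\|_3\le C\|f\|_{H^1}\le C(\|\Lambda f\|+\|f\|_1).
\end{equation}
For a coordinate direction $e_j$, put $D_hf:=f(\cdot+he_j)-f$, where $h\in n^{-1}\bbz$ if $n<\infty$. Then $\|D_hf\|\le|h|\,\|\Lambda f\|$, and the adjoint of $D_h$ is $D_{-h}$.

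A \emph{solution} is a pair $(u,v)\in C([0,\infty);H^1\times L^2)$ that satisfies \eqref{B1} in the sense of distributions. For such a pair, $F\in C([0,\infty);L^2)$. Hence Duhamel's formula and the usual identities for the linear wave equation apply. In particular, the energy
\[
\cE:=\frac12\|v\|^2+\frac12\|\Lambda u\|^2+\frac{\psi}{1+\alpha_3}\|u\|_{1+\alpha_3}^{1+\alpha_3}
\]
satisfies
\begin{equation}\label{B4}
\frac{d\cE}{dt}=-\cD,\qquad
\cD:=\gamma\|v\|_{1+\alpha_2}^{1+\alpha_2}+\frac\kappa2\iint|v(\xi)-v(\zeta)|^{1+\alpha_1}\,d\xi\,d\zeta .
\end{equation}

\begin{lemma}\label{L2.1}\emph{(Existence)}
For every $Z^0\in H^1\times L^2$, the set $\mathscr S(Z^0)$ is nonempty.
\end{lemma}

\begin{proof}
Given $f\in C([0,1];L^2)$, consider $\partial_t^2u=\Delta_nu-\cA(\partial_tu)+f$ with datum $Z^0$. Up to a bounded linear term, this equation is governed by the sum of a skew-adjoint operator and a continuous, everywhere defined monotone operator. By \cite[Chapters II and III]{Br}, it has a unique solution in $C([0,1];H^1\times L^2)$, which depends on $f$ in a Lipschitz way.

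Now take $f=-\psi\,\sig_{\alpha_3}(w)$. Since $\alpha_3<1$, the map $w\mapsto u$ sends a large ball of $C([0,1];L^2)$ continuously into itself. It is compact by the Arzel\`a--Ascoli theorem. Schauder's theorem gives a solution on $[0,1]$, and we repeat the argument on successive unit intervals.
\end{proof}

\begin{lemma}\label{L2.2}\emph{(Frequency decay of the damping)}
For $v\in H^1$, one has
\[
\|P_\lambda\cA(v)\|\le C(1+\|v\|_{H^1})\lambda^{-\ua}.
\]
\end{lemma}

\begin{proof}
By \eqref{B2}, we may assume $\lambda\ge2$ and $P_\lambda\ne0$. Let $h$ be the smallest admissible step with $h\ge1/(4\lambda)$. If $\lambda/2<|k|\le\lambda$, the largest coordinate of $k$ satisfies $\lambda/4<|k_j|\le\min\{\lambda,n/2\}$. Thus $1/16\le h|k_j|\le1/2$ and $h\le2/\lambda$. By Parseval's identity, $\|P_\lambda\cA(v)\|$ is at most a constant times the largest of the $m$ norms $\|D_h\cA(v)\|$. Apply \eqref{B2} to $v$ and its translate.
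\end{proof}

\subsection{Dispersive estimates}\label{sec:2.2}
For $m=3$, we use the classical Strichartz estimate.

\begin{proposition}\label{P2.1}\emph{\cite{K-T} (Strichartz estimate)}
Let $2<p<\infty$ and $1/p+1/r=1/2$. Every solution of $\partial_t^2z=\Delta z$ on $\bbt^3$ satisfies
\[
\|z\|_{L^p(0,1;L^r)}\le C_p\big(\|z(0)\|_{H^{2/p}}+\|\partial_tz(0)\|_{H^{2/p-1}}\big).
\]
\end{proposition}

The estimate is stated in \cite{K-T} on $\bbr^3$, and it passes to $\bbt^3$ by finite speed of propagation. Together with Bernstein's inequality $\|P_\lambda f\|_\infty\le C\lambda^{3/r}\|P_\lambda f\|_r$ and H\"older's inequality in time, it gives
\begin{equation}\label{B5}
\frac1\tau\int_0^\tau\|e^{it\Lambda}P_\lambda f\|_\infty\,dt\le C_p\,\lambda^{3/2}(\lambda\tau)^{-1/p}\|P_\lambda f\|,\qquad 0<\tau\le1.
\end{equation}
For $m\le2$, any power saving over $\lambda$ will be enough, but it must be uniform in $n$. We obtain one by the exponential sum method of van der Corput and Kusmin--Landau; see \cite{G-K}.

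\begin{lemma}\label{L2.3}\emph{(Dispersion, uniformly in the number of agents)}
Let $m\le2$, $2\le n\le\infty$ and $\tau=\lambda^{-1/2}$. Then
\[
\frac1\tau\int_0^\tau\|e^{it\Lambda}P_\lambda f\|_\infty\,dt\le C\lambda^{1-1/128}\|P_\lambda f\|.
\]
\end{lemma}

\begin{proof}
By \eqref{B3}, we may assume $m=2$ and $\lambda\ge16$. Put $\eta:=1/32$ and $a:=\lambda^{1-\eta}$. At most $C\lambda^{2-\eta}$ frequencies with $|k|\le\lambda$ have a coordinate with $|k_j|\le a$ or $|k_j|\ge n/2-a$. By Cauchy--Schwarz, they contribute at most $C\lambda^{1-\eta/2}\|P_\lambda f\|$. By symmetry, it remains to treat functions with spectrum in $J^2$, where
\[
J:=\{l\in\bbz:\ a<l\le\lambda,\ l<n/2-a\}.
\]

Regard $\omega$ as a function of real $k$. Then $\partial_j\omega=\sigma(k_j)/\omega$, where $\sigma(l)=2\pi n\sin(2\pi l/n)$, or $\sigma(l)=4\pi^2l$ if $n=\infty$. On the convex hull of $J^2$, we have $\sigma(k_j)\ge ca$, $|\sigma'|\le4\pi^2$ and $4a\le\omega\le C\lambda$. Hence
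\begin{equation}\label{B6}
|\partial_2\omega|\le2\pi,\qquad|\partial_2^2\omega|\le C\lambda^{\eta-1},\qquad
-\partial_1\partial_2\omega=\frac{\sigma(k_1)\sigma(k_2)}{\omega^3}\ge c\lambda^{-1-2\eta}.
\end{equation}
Let $K(t,\xi):=\sum_{k\in J^2}e^{i(t\omega(k)+2\pi k\cdot\xi)}$, and suppose that $\lambda^{-3/4}\le|t|\le\tau$. Cauchy--Schwarz in $k_2$ gives
\[
|K(t,\xi)|^2\le\lambda\sum_{k_1,k_1'\in J}\Big|\sum_{l\in J}e^{i\varphi(l)}\Big|,\qquad
\varphi(l):=t\big(\omega(k_1,l)-\omega(k_1',l)\big).
\]
The pairs with $|k_1-k_1'|<a$ contribute at most $C\lambda^{4-\eta}$. For the other pairs, \eqref{B6} yields
\[
\mu:=c|t|\lambda^{-3\eta}\le|\varphi'|\le\pi,\qquad|\varphi''|\le C|t|\lambda^{\eta-1}.
\]
Except for the last $l\in J$, write
\[
e^{i\varphi(l)}=\frac{e^{i\varphi(l+1)}-e^{i\varphi(l)}}{e^{i(\varphi(l+1)-\varphi(l))}-1}.
\]
Summation by parts gives
\[
\Big|\sum_{l\in J}e^{i\varphi(l)}\Big|\le C\big(\mu^{-1}+\mu^{-2}\lambda\sup|\varphi''|\big)\le C|t|^{-1}\lambda^{7\eta}\le C\lambda^{1-\eta}.
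\]
Thus $|K|\le C\lambda^{2-\eta/2}$ in this range of $t$. Since $|K|\le\lambda^2$ always, we get
\[
\int_{-\tau}^\tau\|K(t)\|_\infty\,dt\le C\tau\lambda^{2-\eta/2}.
\]
By the $TT^*$ argument and Young's inequality in time, this integral bounds the squared norm of $f\mapsto e^{it\Lambda}f$, as a map from $L^2$ functions with spectrum in $J^2$ to $L^2(0,\tau;L^\infty)$. Cauchy--Schwarz in time finishes the proof, since $\eta/4=1/128$.
\end{proof}

\subsection{Signed powers in $H^{6/5}$}\label{sec:2.3}
The two lemmas of this subsection concern $n=\infty$ and are needed only for $m=3$. The first is a composition estimate of a familiar kind; compare \cite{B-M,R-S}.

\begin{lemma}\label{L2.4}\emph{(Composition)}
Let $7/10<\beta<1$. For real $f\in H^2(\bbt^m)$, one has
\[
\|\sig_\beta(f)\|_{H^{6/5}}\le C\|f\|_{H^2}^\beta .
\]
\end{lemma}

\begin{proof}
By scaling, density and Fatou's lemma, we may assume that $f$ is a trigonometric polynomial with $\|f\|_{H^2}=1$. Then $\|f\|_\infty+\|\nabla f\|_4\le C$, because $m\le3$. Let $0\le\chi\in L^1(\bbr)$. Integrating by parts against a primitive of $\chi$, we find
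\begin{equation}\label{B7}
\int\chi(f)\big(|\partial_jf|^2+|\partial_jf|^4\big)\le\|\chi\|_{L^1(\bbr)}\int\big(1+3|\partial_jf|^2\big)|\partial_j^2f|\le C\|\chi\|_{L^1(\bbr)}.
\end{equation}
Fix a smooth $g_1$ equal to $\sig_\beta$ outside $[-1,1]$, and put $g_\varepsilon(r):=\varepsilon^\beta g_1(r/\varepsilon)$ for $0<\varepsilon\le1$. Then $|g_\varepsilon'|\le C\varepsilon^{\beta-1}$. The functions $|\sig_\beta'-g_\varepsilon'|^2$ and $|g_\varepsilon''|^2$ have integrals $C\varepsilon^{2\beta-1}$ and $C\varepsilon^{2\beta-3}$. Using them in \eqref{B7}, we get
\[
\|\sig_\beta(f)-g_\varepsilon(f)\|_{H^1}\le C\varepsilon^{\beta-1/2},\qquad\|g_\varepsilon(f)\|_{H^2}\le C\varepsilon^{\beta-3/2}.
\]
The choice $\varepsilon=1/\lambda$ gives $\|P_\lambda\sig_\beta(f)\|\le C\lambda^{-\beta-1/2}$. This suffices, since $\beta+1/2>6/5$.
\end{proof}

The second lemma is an inequality of Stroock--Varopoulos type \cite{Va}, but for an operator of order greater than two. Such inequalities fail in general \cite{L-S}. We need a single case, and we prove it directly without seeking the optimal range. Let $|\partial_j|$ be the multiplier with symbol $2\pi|k_j|$.

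\begin{lemma}\label{L2.5}\emph{(Dissipativity in $H^{6/5}$)}
Let $4/5\le\alpha<1$. For every real trigonometric polynomial $f$ on $\bbt^m$ and every $j$,
\[
\big\langle|\partial_j|^{12/5}f,\sig_\alpha(f)\big\rangle\ge0 .
\]
\end{lemma}

\begin{proof}
By Fubini's theorem, we may assume that $m=1$ and that $f$ is not constant. Set
\[
s:=\frac65,\qquad\varepsilon:=\frac{1-\alpha}{1+\alpha}\le\frac19,\qquad w:=\sig_{(1+\alpha)/2}(f),\qquad g:=\sig_\alpha(f).
\]
Then $f=\sig_{1+\varepsilon}(w)$ and $g=\sig_{1-\varepsilon}(w)$, so $f'g'=(1-\varepsilon^2)(w')^2$ almost everywhere. By Lemma \ref{L2.4}, both $w$ and $g$ belong to $H^s$. For a function $\Theta(\xi,h)$ and for $a,b\in H^s$, put
\[
\cI[\Theta]:=\int_0^\infty\Big(\int_\bbt\Theta\,d\xi\Big)\frac{dh}{h^{1+2s}},\qquad
\cQ(a,b):=\cI\big[h^2a'b'-D_ha\,D_hb\big].
\]
Let $\varrho(\theta):=\theta^2-2+2\cos\theta\ge0$. Parseval's identity gives
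\[
\cQ(a,b)=c_s\big\langle|\partial|^sa,|\partial|^sb\big\rangle,\qquad c_s:=\int_0^\infty\varrho(\theta)\theta^{-1-2s}\,d\theta\in(0,\infty).
\]
So we must show that $\cQ(f,g)\ge0$. Write
\[
y:=w(\xi-h/2),\quad z:=w(\xi+h/2),\quad X:=z-y,\quad Y:=z+y,\quad\Psi:=\frac{X^4}{\max\{X^2,Y^2\}} .
\]
The set where $yz=0$ is null, and we disregard it.

\smallskip
\noindent$\bullet$ (Comparison of $\cQ(f,g)$ with $\cQ(w,w)$): With $e^t=|z/y|$, we have
\[
\big(\sig_{1+\varepsilon}(z)-\sig_{1+\varepsilon}(y)\big)\big(\sig_{1-\varepsilon}(z)-\sig_{1-\varepsilon}(y)\big)=(1-\varepsilon^2)X^2+\mathcal R,
\]
where $\mathcal R:=\varepsilon^2X^2-2yz(\cosh\varepsilon t-1)$. If $yz>0$, we use
\[
2(\cosh\varepsilon t-1)\ge\varepsilon^2t^2\ge4\varepsilon^2\tanh^2(t/2)=4\varepsilon^2X^2/Y^2
\]
to get $\mathcal R\le\varepsilon^2X^4/Y^2$. If $yz<0$, we use $\cosh\varepsilon t-1\le\varepsilon^2(\cosh t-1)$ to get $\mathcal R\le\varepsilon^2(X^2+Y^2)$. In both cases $\mathcal R\le2\varepsilon^2\Psi$. Therefore
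\begin{equation}\label{B8}
\cQ(f,g)\ge(1-\varepsilon^2)\cQ(w,w)-2\varepsilon^2\cI[\Psi].
\end{equation}

\smallskip
\noindent$\bullet$ (A Hardy-type inequality for $\Psi$): Put $w'_\pm:=w'(\xi\pm h/2)$ and
\[
A:=\tfrac h2(w'_++w'_-)-X,\qquad B:=h(w'_+-w'_-),\qquad W:=\tfrac{81}8A^2+\tfrac94B^2 .
\]
Then
\[
h\partial_hX=X+A,\qquad h\partial_hY=B/2,\qquad h\partial_\xi X=B,\qquad h\partial_\xi Y=2(X+A).
\]
Both $\Psi$ and $\Phi:=Y\Psi/(2X)$ extend to locally Lipschitz functions of $(X,Y)\in\bbr^2$. The chain rule gives
\[
h\partial_h\Psi+h\partial_\xi\Phi-3\Psi=
\begin{cases}
X\big(3A+\frac{Y}{2X}B\big),&|Y|<|X|,\\[0.1cm]
\frac{X^2}{Y}\big(3xA+(\frac32-x^2)B\big),&|Y|>|X|,\quad x:=X/Y.
\end{cases}
\]
By Cauchy--Schwarz, the right-hand side is at most $(\Psi W)^{1/2}$ in absolute value. In the first case this follows from $\frac89+\frac19=1$, and in the second from
\[
\tfrac89x^2+\tfrac49\big(\tfrac32-x^2\big)^2=1-\tfrac49x^2(1-x^2)\le1 .
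\]
Let $\bar\Psi(h)$ and $\bar W(h)$ be the integrals of $\Psi$ and $W$ over $\xi$. The term $\partial_\xi\Phi$ integrates to zero, so
\[
\frac d{dh}\big(h^{-2s}\bar\Psi\big)\ge h^{-1-2s}\big((3-2s)\bar\Psi-(\bar\Psi\bar W)^{1/2}\big).
\]
Integrate over $(h_0,\infty)$. The left-hand side gives $-h_0^{-2s}\bar\Psi(h_0)\le0$, since $\bar\Psi$ is bounded. Applying Cauchy--Schwarz and then letting $h_0\to0$, we obtain
\begin{equation}\label{B9}
\cI[\Psi]\le(3-2s)^{-2}\,\cI[W]=\tfrac{25}9\,\cI[W].
\end{equation}

\smallskip
\noindent$\bullet$ (Evaluation of the constants): The functions $A$ and $B$ are obtained from $w$ by Fourier multipliers. With $\theta=2\pi kh$, the squared moduli of these multipliers are
\[
\big(\theta\cos\tfrac\theta2-2\sin\tfrac\theta2\big)^2=\theta\varrho'-\varrho-\tfrac14\theta^2\varrho''
\qquad\text{and}\qquad4\theta^2\sin^2\tfrac\theta2=\theta^2\varrho'' .
\]
Against the weight $\theta^{-1-2s}$, the functions $\theta\varrho'$ and $\theta^2\varrho''$ have integrals $2sc_s$ and $2s(2s-1)c_s$. Hence
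\[
\cI[A^2]=\tfrac{14}{25}\cQ(w,w),\qquad\cI[B^2]=\tfrac{84}{25}\cQ(w,w),\qquad\cI[W]=\tfrac{1323}{100}\cQ(w,w).
\]
By \eqref{B9}, $\cI[\Psi]\le\frac{147}4\cQ(w,w)$. Then \eqref{B8} gives $\cQ(f,g)\ge(1-\frac{149}2\varepsilon^2)\cQ(w,w)$. This is nonnegative, because $\varepsilon^2\le1/81$.
\end{proof}

\subsection{Previous results}\label{sec:2.4}
For the system \eqref{SA}, the homogeneity assumption of \cite{S-A} reads
\begin{equation}\label{B10}
\alpha_1=\alpha_2=\frac{2\alpha_3}{1+\alpha_3}.
\end{equation}
Their proof combines LaSalle's principle with the fact that negative homogeneity turns asymptotic stability into finite-time stability \cite{B-B2}. They also allow nonconstant kernels, different gains and a separated group of unsuccessful pursuers, which we do not consider. Ha, Wang and Zeng \cite{H-W-Z} proved finite-time alignment of velocities for infinitely many Cucker--Smale particles. They use the monotonicity of the velocity diameter, which is lost once position forces are present.

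For the wave equation, Pisano, Orlov and Usai \cite{P-O-U} obtained asymptotic tracking with a distributed version of a finite-time controller. Finite-time stabilization has been achieved by feedback that depends nonlocally on the whole state \cite{P-C-R}, and by boundary feedback for strings \cite{A-P-R}. Strings with dry friction can also stop in finite time. There the force is discontinuous and the final position need not be zero; see \cite{B-C-D,Har} and their references. Haraux \cite{Har} derived a necessary condition for such stopping from the preservation of regularity in both time directions. The first part of Theorem \ref{T3.1} rests on the same idea.

Carles and Gallo \cite{C-G} proved finite-time extinction for the sublinearly damped Schr\"odinger equation on compact manifolds of dimension at most three. We follow their strategy of combining dissipation with a higher-order bound. In their problem the damping acts on the whole unknown, and monotonicity gives an $H^2$ bound, hence an $L^\infty$ bound. Neither holds for \eqref{Wave}.

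\section{Finite-time tracking success or failure}\label{sec:3}

In this section, we prove the main results. Constants may depend on the parameters and on the bound $R$ for the data introduced below, but not on the choice of solution.

\subsection{Sufficient framework}\label{sec:3.1}
Our framework $(\cF)$ consists of two conditions.

\begin{itemize}
\item $(\cF1)$ (Parameters):
\[
\kappa\ge0,\qquad\gamma,\psi>0,\qquad\alpha_1,\alpha_2\in(0,1),\qquad0<\alpha_3<\ua=\min\{\alpha_1,\alpha_2\}.
\]
\item $(\cF2)$ (Formation and initial data): $\|Z^0\|_{\mathcal X}\le R$, where one of the following holds.
\begin{enumerate}
\item $m=1$, $n=\infty$ and $\mathcal X=W^{1,\infty}\times L^\infty$.
\item $m\le2$, $2\le n\le\infty$, $\alpha_3>1/2$ and $\mathcal X=H^2\times H^1$.
\item $m=3$, $n=\infty$, $\alpha_3>7/10$, $\ua>4/5$ and $\mathcal X=H^{11/5}\times H^{6/5}$.
\end{enumerate}
\end{itemize}

\begin{remark}\label{R3.1}
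The framework contains the following examples.
\begin{enumerate}
\item The exponents $(\alpha_1,\alpha_2,\alpha_3)=(\frac12,\frac12,\frac13)$ used in \cite{S-A} are admissible in the first case. The exponents $(\frac67,\frac67,\frac34)$ satisfy \eqref{B10} and are admissible in all three cases. The relation \eqref{B10} itself is never used.
\item Sampling a fixed profile in $C^2(\bbt^m)\times C^1(\bbt^m)$ on $\Omega_n$ gives data whose $H^2\times H^1$ norms are bounded independently of $n$.
\item Odd and even reflections turn solutions of \eqref{Wave} on $[0,1/2]^m$, with Dirichlet and Neumann conditions respectively, into solutions on $\bbt^m$. These problems are covered whenever the reflected datum lies in $\mathcal X$.
\end{enumerate}
\end{remark}

\subsection{Energy estimates}\label{sec:3.2}
We start from the classical multiplier $u$ for damped waves; compare \cite{H-Z}. In this subsection and the next, constants depend on the data only through an upper bound for $\cE(0)$.

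\begin{lemma}\label{L3.1}\emph{(Time needed to halve the energy)}
Assume $(\cF1)$. There are $\delta,C>0$ with the following property. If $0<e\le\cE(0)$ and $e/2\le\cE\le e$ on a bounded interval $I$, then for every $\ell>0$,
\[
|I|\le C\Big(e^\delta+\ell^{1-\alpha_2}+\big|\{t\in I:\ \|v(t)\|_\infty>\ell\}\big|\Big).
\]
\end{lemma}

\begin{proof}
On $I$ we have $\int|u|^{1+\alpha_3}\le Ce$. Since $e$ is bounded, \eqref{B3} gives $\int|u|^3\le Ce^{3/2}$. The exponents $1+\alpha_1$, $1+\alpha_2$ and $2$ lie strictly between $1+\alpha_3$ and $3$. By H\"older's inequality, there is $\delta>0$ such that
\[
\|u\|_p^p\le Ce^{1+2\delta},\qquad p\in\{1+\alpha_1,\,1+\alpha_2,\,2\}.
\]
It follows that $|\langle u,v\rangle|\le Ce^{1+\delta}$. H\"older's and Young's inequalities also give
\[
|\langle\cA(v),u\rangle|\le C\sum_{i=1}^2\cD^{\frac{\alpha_i}{1+\alpha_i}}e^{\frac{1+2\delta}{1+\alpha_i}}\le\frac e4+Ce^\delta\cD .
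\]
Since $\cE\ge e/2$, we obtain
\[
\frac d{dt}\langle u,v\rangle=\|v\|^2-\|\Lambda u\|^2-\psi\|u\|_{1+\alpha_3}^{1+\alpha_3}-\langle\cA(v),u\rangle
\le\frac32\|v\|^2-\frac e4+Ce^\delta\cD .
\]
By \eqref{B4}, $\int_I\cD\,dt\le e$. Integration over $I$ therefore yields
\[
\frac e4|I|\le Ce^{1+\delta}+\frac32\int_I\|v\|^2\,dt .
\]
When $\|v\|_\infty\le\ell$, we have $\|v\|^2\le\gamma^{-1}\ell^{1-\alpha_2}\cD$. At all other times we use $\|v\|^2\le2e$. Dividing by $e$ gives the result.
\end{proof}

The next proposition reduces extinction to a bound on time averages. The bound is allowed to grow with the length of the time interval.

\begin{proposition}\label{P3.1}\emph{(An extinction criterion)}
Assume $(\cF1)$. Let $C_0,\nu>0$ and $b\ge0$, with $b(1-\alpha_2)<1$. Suppose that a solution satisfies
\begin{equation}\label{C1}
\frac1T\int_0^T\|P_\lambda v(t)\|_\infty\,dt\le C_0T^b\lambda^{-\nu}\qquad\text{for all }T\ge1\text{ and }\lambda=1,2,4,\ldots.
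\end{equation}
Then it vanishes for $t\ge T_*$, where $T_*$ depends only on $C_0$, $\nu$, $b$, the parameters and an upper bound for $\cE(0)$.
\end{proposition}

\begin{proof}
The function $\mathcal B(t):=\sum_\lambda\lambda^{\nu/2}\|P_\lambda v(t)\|_\infty$ satisfies $\int_0^T\mathcal B\,dt\le CT^{1+b}$. By \eqref{B3},
\[
\|P_\lambda v\|_\infty\le\min\big\{C\lambda^{3/2}\cE^{1/2},\ \lambda^{-\nu/2}\mathcal B\big\}.
\]
Fix $\theta\in(0,1)$ with $3\theta<\nu(1-\theta)$. Taking a weighted geometric mean and summing over $\lambda$, we get
\begin{equation}\label{C2}
\|v\|_\infty\le C_1\cE^{\theta/2}\mathcal B^{1-\theta}.
\end{equation}

Suppose that $T\ge1$ and $\cE(T)>0$. Put $\mathsf e_j:=2^{-j}\cE(0)$, and divide $[0,T]$ into finitely many consecutive intervals $I_j$ on which $\mathsf e_j/2\le\cE\le\mathsf e_j$. For $L\ge1$, apply Lemma \ref{L3.1} on $I_j$ with $\ell_j:=C_1\mathsf e_j^{\theta/2}LT^b$. By \eqref{C2}, the times in $I_j$ at which $\|v\|_\infty>\ell_j$ belong to $\{t\le T:\mathcal B(t)>LT^b\}$. This set does not depend on $j$, and its measure is at most $CT/L$. Summation over $j$ gives
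\[
T\le C_2\big(1+(LT^b)^{1-\alpha_2}+T/L\big),
\]
with $C_2\ge1$ independent of $L$ and $T$. Choose $L=2C_2$. Since $b(1-\alpha_2)<1$, this inequality bounds $T$. So $\cE$ reaches zero within a bounded time, and it stays there by \eqref{B4}.
\end{proof}

\subsection{Finite-time tracking failure}\label{sec:3.3}
We first describe the one-dimensional continuum along its characteristics. For $m=1$ and $n=\infty$, set
\[
r_\pm:=v\pm\partial_\xi u,\qquad\cM(t):=\max_\pm\|r_\pm(t)\|_\infty\in[0,\infty].
\]
Let $S_t$ be the forward flow of the scalar equation
\[
\dot y=-G(y),\qquad G(y):=\gamma\,\sig_{\alpha_2}(y/2)+\kappa\,\sig_{\alpha_1}(y/2).
\]
Since $G$ is odd, increasing and sublinear, each $S_t$ is odd, continuous and nondecreasing, and $S_ty\to\infty$ as $y\to\infty$. With $c_0:=\gamma(1-\alpha_2)2^{-\alpha_2}$, we also have
\begin{equation}\label{C3}
0\le S_ty\le\big(y^{1-\alpha_2}-c_0t\big)_+^{1/(1-\alpha_2)},\qquad y\ge0 .
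\end{equation}

\begin{lemma}\label{L3.2}\emph{(Decoupling of the Riemann invariants)}
Assume $(\cF1)$, $m=1$ and $n=\infty$, and put $\vartheta:=\alpha_3^2/2$. There is $C_3$ such that every solution satisfies, for $t_0\ge0$ and $0\le t\le1$,
\[
\big\|r_\pm(t_0+t,\cdot\mp t)-S_t\big(r_\pm(t_0,\cdot)\big)\big\|_\infty\le\varepsilon(t_0):=C_3\,\cE(t_0)^{\vartheta}.
\]
\end{lemma}

\begin{proof}
We may take $t_0=0$. By symmetry, it suffices to treat $r_+$. Put $e:=\cE(0)$. For $t\ge0$, we have $\|u\|_\infty+\|r_\pm\|\le Ce^{1/2}$ and $\|F\|_1\le Ce^{\alpha_3/2}$. Since $(\partial_t\mp\partial_\xi)r_\pm=F$, for almost every $\xi$ the values of $r_+$ and $r_-$ at $(t,\xi-t)$ are given by
\[
\rho(t):=r_+(0,\xi)+\int_0^tF(s,\xi-s)\,ds,\qquad
q(t):=r_-(0,\xi-2t)+\int_0^tF(s,\xi-2t+s)\,ds .
\]
As $t$ runs over $[0,1]$, the point $\xi-2t+s$ goes around the circle twice. Hence
\[
\int_0^1|q(t)|\,dt\le\|r_-(0)\|_1+\int_0^1\|F(s)\|_1\,ds\le Ce^{\alpha_3/2},
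\]
uniformly in $\xi$. Along this characteristic, $v=(\rho+q)/2$. The H\"older continuity of the signed powers gives $\dot\rho=-G(\rho)+f$, where
\[
|f|\le C\big(|q|^{\alpha_1}+|q|^{\alpha_2}+\|v\|^{\alpha_1}+\|u\|_\infty^{\alpha_3}\big).
\]
By Jensen's inequality, $\int_0^1|f|\,dt\le C_3e^\vartheta$. Finally, $G$ is increasing, so $\frac d{dt}|\rho(t)-S_t\rho(0)|\le|f(t)|$ almost everywhere. Integration proves the lemma.
\end{proof}

\begin{theorem}\label{T3.1}\emph{(Finite-time tracking failure)}
\begin{enumerate}
\item Assume $(\cF1)$, $m=1$ and $n=\infty$. If $Z^0\in H^1\times L^2$ does not belong to $W^{1,\infty}\times L^\infty$, then no solution in $\mathscr S(Z^0)$ reaches the zero state.
\item Suppose that $\alpha_3\ge\alpha_2$, with $m$ and $n$ arbitrary, or that $\alpha_3\ge\alpha_1$, $\kappa>0$ and $n$ is finite and even. Then finite-time tracking fails for some arbitrarily small data. Under the first assumption, these data can be taken constant in $\xi$.
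\end{enumerate}
\end{theorem}

\begin{proof}
$\bullet$ (First assertion): For some component, $\cM(0)=\infty$. Since $S_ty\to\infty$ as $y\to\infty$, Lemma \ref{L3.2} gives $\cM=\infty$ on $[0,1]$. By induction, $\cM(t)=\infty$ for all $t$.

\smallskip
\noindent$\bullet$ (Second assertion): This is the known slow motion of an overdamped oscillator; compare \cite{A-D,Hai}. We look for a solution $u=x(t)$ under the first assumption, and $u=(-1)^{n\xi_1}x(t)$ under the second. Then \eqref{B1} reduces to $\ddot x+g(\dot x)+f(x)=0$, where $f$ and $g$ are continuous, odd and increasing. On $[0,1]$ they satisfy $g(r)\ge cr^{\alpha_3}$ and $f(r)\le Cr^{\alpha_3}$. Here $C$ may depend on $n$.

Take $x(0)=x_0>0$ and $\dot x(0)=0$, and put $p:=-\dot x$. Consider the region $0\le p\le Lx$, $0<x\le x_0$. On the side $p=0$, we have $\dot p=f(x)>0$. On the side $p=Lx$, we have
\[
\frac d{dt}(p-Lx)=f(x)-g(Lx)+L^2x\le(C-cL^{\alpha_3})x^{\alpha_3}+L^2x<0,
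\]
if we choose first $L$ large and then $x_0$ small. So the solution cannot leave through these sides. Inside the region, $-Lx\le\dot x\le0$. Therefore $x(t)\ge x_0e^{-Lt}>0$ for all $t$.
\end{proof}

\subsection{Propagation of regularity}\label{sec:3.4}
Since uniqueness is not available, the following bounds are proved for an arbitrary solution in $\mathscr S(Z^0)$.

\begin{lemma}\label{L3.3}\emph{(One additional derivative)}
Assume $(\cF1)$ and either $(\cF2)(2)$ or $(\cF2)(3)$. Then every solution satisfies
\[
\|u(t)\|_{H^2}+\|v(t)\|_{H^1}\le C(1+t)^2,\qquad\|P_\lambda F(t)\|\le C(1+t)^2\lambda^{-\ua}.
\]
\end{lemma}

\begin{proof}
Fix a coordinate direction. Take $h=1/n$, or any $h>0$ if $n=\infty$, and put
\[
y(t):=h^{-1}\big(\|D_hv\|^2+\|\Lambda D_hu\|^2\big)^{1/2}.
\]
Then $y(0)\le C$. By monotonicity and translation invariance, $\langle D_h\cA(v),D_hv\rangle\ge0$. The energy identity for $D_hu$ therefore gives
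\begin{equation}\label{C4}
\frac12\frac d{dt}y^2\le\psi\,h^{-1}\|D_h\sig_{\alpha_3}(u)\|\,y .
\end{equation}
Since $\alpha_3>1/2$, Cauchy--Schwarz applied to $\int_b^a|r|^{\alpha_3-1}dr$ gives the Stroock--Varopoulos inequality
\[
|\sig_{\alpha_3}(a)-\sig_{\alpha_3}(b)|^2\le\frac{\alpha_3^2}{2\alpha_3-1}(a-b)\big(\sig_{2\alpha_3-1}(a)-\sig_{2\alpha_3-1}(b)\big).
\]
We integrate it and move both differences onto $u$. As $\|u\|\le C$, this yields
\begin{equation}\label{C5}
\|D_h\sig_{\alpha_3}(u)\|^2\le C\big\langle\sig_{2\alpha_3-1}(u),D_{-h}D_hu\big\rangle\le Ch\|\Lambda D_hu\|\le Ch^2y .
\end{equation}
By \eqref{C4} and \eqref{C5}, $(y^2)'\le Cy^{3/2}$. Hence $y\le C(1+t)^2$. We sum over the directions, and let $h\to0$ if $n=\infty$. This proves the first bound. Moreover, \eqref{C5} gives $\|\sig_{\alpha_3}(u)\|_{H^1}\le C(1+t)$. Together with Lemma \ref{L2.2}, this proves the second bound.
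\end{proof}

\begin{lemma}\label{L3.4}\emph{(Beyond one derivative)}
Assume $(\cF1)$ and $(\cF2)(3)$. Then every solution satisfies
\[
\|\Lambda u(t)\|_{H^{6/5}}+\|v(t)\|_{H^{6/5}}\le C(1+t)^3 .
\]
\end{lemma}

\begin{proof}
Fix a solution, and regard $f:=-\psi\,\sig_{\alpha_3}(u)$ as a given force. We have $\|f\|\le C$. Lemmas \ref{L2.4} and \ref{L3.3} give $\|f(t)\|_{H^{6/5}}\le C(1+t)^2$. Let $\Pi_K$ be the projection onto $|k|\le K$, and let $(u^K,v^K)$ be a Peano solution of the Galerkin system
\[
\partial_tu^K=v^K,\qquad\partial_tv^K=\Delta u^K-\Pi_K\cA(v^K)+\Pi_Kf,\qquad(u^K,v^K)(0)=\Pi_K(u,v)(0).
\]
The energy estimate gives $\|\Lambda u^K\|+\|v^K\|\le C(1+t)$, so this solution is global.

Let $\mathcal L:=\sum_{j=1}^3|\partial_j|^{12/5}$ and $[g]^2:=\langle\mathcal Lg,g\rangle$. Then $\|g\|+[g]$ is equivalent to the $H^{6/5}$ norm. Apply Lemma \ref{L2.5} to $v^K$ with $\alpha=\alpha_2$, and to each function $v^K-v^K(\zeta)$ with $\alpha=\alpha_1$. Since $\mathcal L$ annihilates constants, we obtain $\langle\mathcal Lv^K,\cA(v^K)\rangle\ge0$. Testing the Galerkin system with $\mathcal Lv^K$ gives
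\[
\frac12\frac d{dt}\big([v^K]^2+[\Lambda u^K]^2\big)\le[f]\,[v^K].
\]
Thus $(u^K,v^K)$ satisfies the asserted bound, uniformly in $K$.

It remains to identify the limit. The difference $u^K-u$ solves the linear wave equation with right-hand side
\[
-\big(\cA(v^K)-\cA(v)\big)+(1-\Pi_K)\big(\cA(v^K)-f\big).
\]
The first term has a nonpositive product with $v^K-v$. By Lemma \ref{L2.2} and the bounds above, the second term tends to zero in $L^2$, locally uniformly in time. The energy identity then shows that $(\Lambda u^K,v^K)(t)\to(\Lambda u,v)(t)$ in $L^2$ for every $t$. Fatou's lemma transfers the bound to $(u,v)$.
\end{proof}

\subsection{Finite-time tracking success}\label{sec:3.5}
We now combine these estimates.

\begin{theorem}\label{T3.2}\emph{(Finite-time tracking success)}
Assume $(\cF1)$ and $(\cF2)$. There is $T_*<\infty$, depending only on $R$ and on $\kappa,\gamma,\psi,\alpha_1,\alpha_2,\alpha_3$, such that every solution $(\hat x,\hat v)\in\mathscr S(Z^0)$ of \eqref{Main} satisfies
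\[
\hat x(t,\cdot)=0,\qquad\hat v(t,\cdot)=0,\qquad t\ge T_* .
\]
In particular, under $(\cF2)(2)$ the same $T_*$ serves for all $N=n^m$ and for the continuum.
\end{theorem}

\begin{proof}
It suffices to treat one component.

\smallskip
\noindent$\bullet$ (The case $(\cF2)(1)$): Lemma \ref{L3.2} gives
\begin{equation}\label{C6}
\cM(t_0+t)\le S_t\cM(t_0)+\varepsilon(t_0),\qquad0\le t\le1,
\end{equation}
and $\varepsilon$ is nonincreasing. Fix $\ell_0>0$ with $(2\ell_0)^{1-\alpha_2}\le c_0$. We first show that $\max\{\cM,\varepsilon\}$ falls to $\ell_0$ within a bounded time.

By \eqref{C3}, $y-S_1y$ is positive for $y>0$ and tends to infinity with $y$. Choose $L$, depending only on $R$ and the parameters, such that $\cM(0)\le L$ and $S_1L+\varepsilon(0)\le L$. By \eqref{C6}, $\cM\le L$ at integer times and $\cM\le2L$ at all times. Since $\|v\|_\infty\le\cM$, Lemma \ref{L3.1} with $\ell=2L$ shows that each halving of the energy takes a bounded time.

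Let $\mu>0$ be the infimum of $y-S_1y$ over $y\ge\ell_0/2$. After a bounded time, $\varepsilon\le\frac12\min\{\mu,\ell_0\}$. From then on, \eqref{C6} gives
\[
\cM(t+1)\le\max\{\cM(t)-\mu/2,\ \ell_0\}.
\]
So $\max\{\cM,\varepsilon\}\le\ell_0$ after a bounded number of further steps.

Next, suppose that $\max\{\cM(t_0),\varepsilon(t_0)\}\le\ell\le\ell_0$. Since $S_1\ell=0$, \eqref{C6} gives $\cM\le2\ell$ on $[t_0,\infty)$. We apply Lemma \ref{L3.1} with the level $2\ell$ at most $\lceil1/\vartheta\rceil$ times. It shows that $\varepsilon\le\ell/2$ after a time $C(\ell^{\delta/\vartheta}+\ell^{1-\alpha_2})$. After the further time $(2\ell)^{1-\alpha_2}/c_0\le1$, \eqref{C3} and \eqref{C6} give $\cM\le\ell/2$.

Thus the bound $\ell$ improves to $\ell/2$ within a time $C(\ell^{\delta/\vartheta}+\ell^{1-\alpha_2})$. These times are summable over $\ell=2^{-j}\ell_0$. Hence $\cE$ vanishes within a bounded time.

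\smallskip
\noindent$\bullet$ (A common estimate for the other cases): The function $U:=v+i\Lambda u$ solves $\partial_tU=i\Lambda U+F$, and $P_\lambda v=\operatorname{Re}P_\lambda U$. Suppose that $\tau\in(0,1]$ and $B_\lambda$ satisfy
\[
\frac1\tau\int_0^\tau\|e^{it\Lambda}P_\lambda f\|_\infty\,dt\le B_\lambda\|P_\lambda f\|\qquad\text{for all }f\in L^2 .
\]
Duhamel's formula and Minkowski's inequality give
\[
\frac1\tau\int_{t_0}^{t_0+\tau}\|P_\lambda v\|_\infty\,dt\le B_\lambda\Big(\|P_\lambda U(t_0)\|+\int_{t_0}^{t_0+\tau}\|P_\lambda F\|\,dt\Big).
\]
For $T\ge1$, we cover $[0,T]$ by at most $2T/\tau$ such intervals, all contained in $[0,2T]$. This yields
\begin{equation}\label{C7}
\frac1T\int_0^T\|P_\lambda v\|_\infty\,dt\le2B_\lambda\sup_{0\le t\le2T}\|P_\lambda U(t)\|+2\tau B_\lambda\sup_{0\le t\le2T}\|P_\lambda F(t)\|.
\end{equation}

\smallskip
\noindent$\bullet$ (The case $(\cF2)(2)$): Take $\tau=\lambda^{-1/2}$. By Lemma \ref{L2.3}, we may take $B_\lambda=C\lambda^{1-1/128}$. Since $\ua>1/2$, Lemma \ref{L3.3} bounds both $\|P_\lambda U\|$ and $\tau\|P_\lambda F\|$ by $CT^2\lambda^{-1}$ on $[0,2T]$. So \eqref{C7} gives \eqref{C1} with $b=2$ and $\nu=1/128$. As $\alpha_2>1/2$, we have $b(1-\alpha_2)<1$, and Proposition \ref{P3.1} applies. None of the constants depends on $n$.

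\smallskip
\noindent$\bullet$ (The case $(\cF2)(3)$): Take $\tau=\lambda^{\ua-6/5}$. By Lemmas \ref{L3.3} and \ref{L3.4}, both $\|P_\lambda U\|$ and $\tau\|P_\lambda F\|$ are at most $CT^3\lambda^{-6/5}$ on $[0,2T]$. By \eqref{B5}, we may take $B_\lambda=C_p\lambda^{3/2-(\ua-1/5)/p}$ for any finite $p>2$. So \eqref{C7} gives \eqref{C1} with
\[
b=3,\qquad\nu=\frac1p\Big(\ua-\frac15\Big)-\frac3{10}.
\]
Since $\ua>4/5$, we can choose $p>2$ with $\nu>0$. Also $b(1-\alpha_2)<3/5$. Proposition \ref{P3.1} applies again, and the proof is complete.
\end{proof}

\section{Conclusion}\label{sec:4}
Under the framework $(\cF)$, the feedback of \cite{S-A} gives exact tracking in finite time for a continuum of pursuers in a formation of dimension one, two or three. In dimension one, under $(\cF1)$, Theorems \ref{T3.1} and \ref{T3.2} identify the successful finite-energy data as $W^{1,\infty}\times L^\infty$. For lattices with $m\le2$ and $\alpha_3>1/2$, they show that bounded sets of $H^2\times H^1$ admit a tracking time independent of the number of agents if and only if $\alpha_3<\ua$.

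Several cases are not settled. The lower bounds on the exponents for $m=2,3$ come from the regularity estimates, and we do not know whether they are needed for smooth data. We have not proved a bound uniform in $n$ for three-dimensional lattices. The necessity of $\alpha_3<\alpha_1$ is shown only on even lattices, and not for the continuum. Finally, it would be natural to allow state-dependent kernels and to couple the formation to a group of unsuccessful pursuers.

\medskip
\noindent\textbf{Attribution.} The use of dispersive estimates on frequency-dependent time intervals, in Step D and in \eqref{C7}, is a known technique. It goes back to Bahouri--Chemin and Tataru, and we use it in the form found in \cite{B-G-T,K-Tz}.

\end{document}
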